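# Limits of Certified Cross-Model Computation Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A reuse scheduler can attach to each schedule a *certificate*, an upper bound on its excess cost. With a $d$-dimensional linear quality model, $M$ tasks per epoch and $T$ epochs, the certificates of QARS (Cheng et al., 2026) sum to $\widetilde O(d\sqrt{MT}+M\sqrt{dT})$. We determine how far this total can be reduced, up to logarithmic factors, for immediate feedback, large $d$, long horizons and small failure probability.

First, suppose that certificates must hold at all epochs of every adaptive workload, as those of QARS do, and that tasks have a bounded number of options. On workloads with $\nu$ i.i.d. components per epoch, the minimax total is $\sqrt{dMT(1+d/\nu)}$. Second, suppose that a small fraction $q$ of the certificates may be wrong and that tasks have $K$ options. Over all workloads, the minimax total is $\sqrt{dMT}\,\min\{\sqrt d,(\min\{K,d\}/q)^{1/4}\}$. Both lower bounds allow unlimited computation. The matching schedulers use polynomially many convex programs and calls to an approximate scheduling solver.

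## 1 Introduction

In cross-model computation reuse, one model prepares a result, such as a document summary, and another model uses it for several tasks. The tasks share the preparation cost, and the effect on their quality must be learned. Cheng et al. (2026) formalize this problem and give the scheduler QARS. Besides bounding regret, their main theorem supplies a computable bound on the excess cost of each schedule before it is executed.

Such a certificate lets an operator reject a schedule whose guarantee is too weak. It remains correct when later tasks react to earlier outputs, as in a conversation. It is also conservative, since it charges every task the full confidence radius, of order $\sqrt d$. We ask: *how small can the certificates of any reuse scheduler be?* Two challenges limit any improvement.

*Challenge I: Hidden alignment* arises because a workload can align a batch with the scheduler's estimation error while leaving the batch's distribution unchanged. A certificate must cover this possibility even when the actual workload is i.i.d. Independent components help only because they are harder to align simultaneously.

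*Challenge II: Repeated violations* arise because a workload can repeat an aligned batch until feedback exposes it. Permitting a few wrong certificates therefore need not make the others smaller.

We make three contributions. All concern immediate feedback, and Section 5 gives the parameter ranges.

- **Value of independent components.** With a bounded number of options per task and $\nu$ i.i.d. components, the term $d\sqrt{MT}$ can be reduced by a factor $\sqrt{\min\{\nu,d\}}$ and no further, up to logarithms. Costs and capacities may remain adaptive (Theorem 1).
- **Value of permitted violations.** Over all workloads, the optimal total follows a fourth-root law in the permitted violation rate $q$, for small $q$. Allowing $T/d^2$ wrong certificates saves at most logarithmic factors (Theorem 2).
- **Matching schedulers.** Both upper bounds allow arbitrary shared preparation costs and resource constraints. They access the coupled problem only through the kind of solver that QARS uses (Section 4).

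## 2 Related Work

### 2.1 Computation Reuse and Certificates

We use the model and solver of Cheng et al. (2026), who give no statistical lower bound. The sum of per-round certificates was introduced as a performance measure by Dann et al. (2019). In their tabular setting, it matches the minimax regret up to logarithmic factors and lower-order terms. Related ideas include learners that may abstain (Li et al., 2008) and trading abstentions for mistakes (Sayedi et al., 2010). Lattimore (2023) shows that adaptive covariates force wide confidence intervals in a single direction. We bound the total over all epochs, including on i.i.d. workloads.

### 2.2 Online Learning

For linear semi-bandits with unrestricted numbers of arms, the optimal regret has leading term $d\sqrt{MT}$ up to logarithms (Takemura et al., 2021). Few options permit smaller regret (Foster and Rakhlin, 2020), so that result does not settle our question.

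The closest work is Jin (2026). For one task per round and $K\le d$ adaptively chosen options, he proves that the minimax regret is $\widetilde\Theta(K^{1/4}\sqrt{dT})$. The device of hiding the posterior error in a Gaussian context is his. Our second lower bound adapts his block construction, and our second scheduler follows his balance between confidence width and exploration. His algorithms enumerate exponentially many predictors and issue no certificates. The laws in $\nu$ and $q$ are new to our knowledge. For one task with two options, they show that always-valid certificates exceed the minimax regret by a factor $\widetilde\Theta(\sqrt d)$.

### 2.3 Techniques

The counting argument in Appendix C follows counterfactual action counts (Xu and Zeevi, 2020) and coverability (Xie et al., 2023). The predictable weights in Section 4.3 are a form of online decorrelation (Deshpande et al., 2018). We combine them with the classical dyadic decomposition of Rademacher and Menshov.

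## 3 System Model and Problem Formulation

### 3.1 System Model

**Schedules and costs.** Epoch $t\le T$ has at most $M$ tasks. Each has at most $K\ge2$ options, including native execution. Let $\mathcal E_t$ be the set of compatible task–option pairs, regarding pairs from different epochs as distinct. A feasible schedule $a$ prepares some results and selects one pair per task within the resource limits. We write $e\in a$ for a selected pair. The schedule costs

$$J_t(a)=c_t(a)+\sum_{e\in a}\ell_e,\qquad \ell_e=\phi_e^\top\theta^\star\in[0,1].$$

The preparation and execution cost $c_t(a)$ and the contexts $\phi_e\in\mathbb R^d$, $d\ge2$, are known. The parameter $\theta^\star$ is unknown, and $\|\phi_e\|_2,\|\theta^\star\|_2\le1$.

**Feedback.** Each selected pair yields $y_e\in[0,1]$ before the next epoch. Its mean is $\ell_e$, conditionally on everything preceding its reveal. This is the model of Cheng et al. with $\omega=S=1$, $\sigma=1/2$ and $D=0$. Other quality weights $\omega$ only rescale costs.

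**Workloads.** A *workload* is a randomized rule that generates each epoch's inputs from $\theta^\star$ and the past. An *environment* consists of a parameter, a workload and a feedback law. One result concerns the following workloads, in which a component represents a document and its questions.

**Assumption 1 (Independent components).** We have $M=\nu m$, and each epoch has $\nu$ components of at most $m$ tasks. The components' context lists are drawn i.i.d. from a fixed unknown distribution, independently of the past. Costs, reservations and capacities may be adaptive.

In particular, preparation costs may depend on which results were retained.

### 3.2 Problem Formulation

Before receiving feedback, the scheduler outputs a feasible $a_t$ and a certificate $C_t\ge0$. Epoch $t$ is a *violation* if

$$J_t(a_t)-\min_aJ_t(a)>C_t .$$

A scheduler is *$(q,\delta)$-valid* if, in every environment, it has at most $qT$ violations with probability at least $1-\delta$. We seek to minimize the expectation of $\mathsf C_T=\sum_tC_t$. When there are no violations, $\mathsf C_T$ also bounds the regret.

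By Theorem 1 of Cheng et al., QARS is $(0,\delta)$-valid. When its stopping rule is met with constant accuracy factor, each certificate is at most a constant times the sum of the selected confidence widths. Their bound on these widths gives

$$\mathsf C_T=\widetilde O\big(d\sqrt{MT}+M\sqrt{dT}\big).\tag{1}$$

Throughout, $\widetilde O$ hides powers of $\log(dKMT/\delta)$.

## 4 Certified Reuse Scheduling

### 4.1 Algorithm Overview

Let $\widetilde J$ be $J_t$ with substitute values for the losses. The call $\mathrm{Solve}(\widetilde J,\epsilon)$ returns a feasible $a$ and a number $L$ such that

$$L\le\min\widetilde J\le\widetilde J(a)\le L+\epsilon .$$

Negative substitutes are harmless, because a common shift changes every schedule's cost equally. Both algorithms generate trial schedules with this solver and execute one of them.

Let $\Lambda=C\log(dKMT/\delta)$ for a sufficiently large absolute constant $C$, and let $\beta^2=d\Lambda$. Define

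$$\Phi(a)=\sum_{e\in a}\phi_e\phi_e^\top,\qquad V_t=I+\sum_{s<t}\Phi(a_s),\qquad w_e=\|\phi_e\|_{V_t^{-1}}\quad(e\in\mathcal E_t).$$

The ridge estimate $\widehat\theta_t$ minimizes

$$Q_t(\theta)=\|\theta\|_2^2+\sum_{s<t}\sum_{e\in a_s}(y_e-\phi_e^\top\theta)^2 .$$

A schedule is *narrow* if $\sum_{e\in a}w_e^2\le\beta^{-2}$, and *wide* otherwise. We write $\mathrm{clip}$ for projection onto $[0,1]$.

### 4.2 Joint Weights for Challenge I

One estimation error cannot be extreme in many unrelated directions at once. We use this by dividing the information in $V_t$ among the current pairs. Set $\gamma=\max\{1,\sqrt{dT/(KM(1+d/\nu))}\}$ and

$$\mathcal W_t=\Big\{\lambda\in[0,T]^{\mathcal E_t}:\sum_e\lambda_e\phi_e\phi_e^\top\preceq V_t\Big\},\qquad u_\lambda(a)=\sum_{e\in a}\frac{2\gamma}{\gamma+\lambda_e}.$$

The weight $\lambda_e$ acts as a sample count for pair $e$, and $u_\lambda$ is the corresponding uncertainty allowance.

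**Algorithm 1 (Joint weights).** Set $\epsilon=\beta^2/\gamma$ and $H=KM^2T^2$. At epoch $t$:

1. Form $\widehat J$ using the losses $\mathrm{clip}(\phi_e^\top\widehat\theta_t)$, and set $\lambda^1=0$.
2. For $i=1,\dots,H$, compute $(a^i,L^i)=\mathrm{Solve}(\widehat J-u_{\lambda^i},\epsilon)$. Let $\lambda^{i+1}$ be the Euclidean projection of $\lambda^i-\frac{\gamma}{2M}\nabla_\lambda u_{\lambda^i}(a^i)$ onto $\mathcal W_t$.
3. Let $\bar\lambda$ and $\bar L$ be the averages over $i\le H$. Execute a uniformly random trial $a_t$ and report
$$C_t=\widehat J(a_t)+u_{\bar\lambda}(a_t)-\bar L+2\epsilon .$$

### 4.3 Tested Estimates for Challenge II

Later feedback gives an accurate test of a context that has already appeared, even if that context was chosen adaptively. We restrict least squares to the parameters that pass all such tests. Let

$$k=\min\{K,d\},\qquad b=\min\{\sqrt d,(k/q)^{1/4}\},\tag{2}$$

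with $b=\sqrt d$ when $q=0$.

**Algorithm 2 (Tested estimates).** Set $\epsilon=b\sqrt{dM/T}$, $H=\lceil Mk/\epsilon\rceil$, $B=2\Lambda^2b$ and $\Theta_1=\mathbb R^d$. At epoch $t$:

1. Let $\theta_t$ minimize $Q_t$ over $\Theta_t$, taking $\theta_t=0$ if this set is empty. Put $\widehat\ell_e=\mathrm{clip}(\phi_e^\top\theta_t)$.
2. For $i=1,\dots,H+1$, let $n_e^i$ count this epoch's earlier trials containing $e$, and set
$$G_i=\frac{I}{dT}+\sum_{j<i}\Phi(a^j),\qquad u_e^i=\min\Big\{\frac1{1+n_e^i},\,M\|\phi_e\|_{G_i^{-1}}^2\Big\}.$$
Form $J^{\pm,i}$ using the losses $\mathrm{clip}(\widehat\ell_e\pm(Bw_e+u_e^i))$. If $i\le H$, compute $(a^i,L^i)=\mathrm{Solve}(J^{-,i},\epsilon)$.
3. If some trial is wide, execute it, report $C_t=2M+\epsilon$, and set $\bar\Phi_t=0$ and $o_t=0$. Otherwise, execute a uniformly random trial $a_t$ and report
$$C_t=J^{+,H+1}(a_t)-\max_iL^i+8\Lambda^3\epsilon .$$
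In this case, after feedback, set
$$\bar\Phi_t=\frac1H\sum_{i\le H}\Phi(a^i),\qquad o_t=\bar\Phi_t\widehat\theta_t+\sum_{e\in a_t}\phi_e(y_e-\phi_e^\top\widehat\theta_t).$$
4. For each $s\le t$ and $e\in\mathcal E_s$, start from $r_s=\phi_e$ and recursively define, for $j=s,\dots,t$,
$$v_j=(V_j+b^2\bar\Phi_j)^{-1}r_j,\qquad r_{j+1}=V_jv_j=r_j-b^2\bar\Phi_jv_j.$$
Obtain $\Theta_{t+1}$ from $\Theta_t$ by adding, for all these pairs, the constraints
$$\Big|(\phi_e-r_{t+1})^\top\theta-b^2\sum_{j=s}^tv_j^\top o_j\Big|\le\Lambda bw_e.\tag{3}$$

## 5 Theoretical Guarantees

Below, $c,d_0,q_0$ are positive absolute constants.

### 5.1 Independent Components

**Theorem 1 (Certificates without violations).** Let $M=\nu m$.

(a) Let $d\ge d_0$, $T\ge d^2$ and $\delta\le1/4$. There is an i.i.d. workload satisfying Assumption 1, independent of $\theta^\star$ and with two options per task, with the following property. Every $(0,\delta)$-valid scheduler has, for some parameter and feedback law,
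$$\mathbb E\,\mathsf C_T\ge c\sqrt{\frac{dMT(1+d/\nu)}{\log(MT)}}.$$

(b) Algorithm 1 is $(0,\delta)$-valid. In every environment satisfying Assumption 1,
$$\mathbb E\,\mathsf C_T=\widetilde O\Big(\sqrt{KdMT(1+d/\nu)}+Kd^2M\Big).$$

Appendices B.2 and C give the proofs. For bounded $K$ and $T\ge d^3M$, the bounds match up to logarithms. Taking $\nu=1$ shows that the first term of (1) is necessary even with two options, i.i.d. epochs and unlimited computation. Thus (1) is optimal up to logarithms when $M\le d$. Each further component helps until there are about $d$ of them.

### 5.2 Permitted Violations

**Theorem 2 (Certificate size and violation rate).** Let $T\ge d^2$, and define $b$ by (2).

(a) If $d\ge d_0$, $0\le q\le q_0$ and $\delta\le1/400$, then every $(q,\delta)$-valid scheduler has, in some environment with one component per epoch,
$$\mathbb E\,\mathsf C_T\ge c\,b\sqrt{\frac{dMT}{\log(MT)}}.$$

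(b) For $q\in[0,1]$, Algorithm 2 is $(q,\delta)$-valid. In every environment,
$$\mathbb E\,\mathsf C_T=\widetilde O\big(b\sqrt{dMT}+d^2M\big).$$

Appendices B.3 and D give the proofs. The bounds match up to logarithms for $T\ge d^3M$. The rate stays at $d\sqrt{MT}$ until $q$ reaches $k/d^2$, and then falls as $q^{-1/4}$. Both lower bounds also hold under any feedback-delay bound, since such a bound permits immediate feedback.

### 5.3 Computational Efficiency

At each epoch, Algorithm 1 makes $KM^2T^2$ solver calls and as many semidefinite projections. For $T\ge d^2$, Algorithm 2 makes $O(\sqrt{dMT})$ calls and solves one convex quadratic program with $O(KMT^2)$ constraints. Every call has tolerance $\epsilon\ge T^{-1/2}$. We treat the convex programs as solved exactly and have not optimized these counts.

Suppose that components have at most $K_{\mathrm c}$ results and share one capacity, as in Assumption 2 of Cheng et al. Their Theorem 2 then implements each call with work polynomial in the instance size, $2^{K_{\mathrm c}}$, the initial gap and $1/\epsilon$. When $K_{\mathrm c}$ is logarithmic, the factor $\sqrt K$ separating the two parts of Theorem 1 is also at most logarithmic.

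## 6 Conclusion

For $M\le d$, the certificates of QARS are optimal in the worst case up to logarithms. They can be reduced by exploiting independent components or by permitting violations, and Theorems 1 and 2 quantify both gains. We leave open the dependence on large $K$ in Theorem 1, the best additive terms, and the effect of combining the two relaxations.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Cheng, X. Dai, M. Liu, Z. Han, Z. Li, J. C. S. Lui. Quality-aware cross-model computation reuse. arXiv:2610.05285, 2026.
- C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML, 2019.
- Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
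- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- L. Li, M. Littman, T. Walsh. Knows what it knows: A framework for self-aware learning. ICML, 2008.
- A. Sayedi, M. Zadimoghaddam, A. Blum. Trading off mistakes and don't-know predictions. NeurIPS, 2010.
- K. Takemura et al. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. AAAI, 2021.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- Y. Xu, A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. Preprint, 2020.
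- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Standard Tools

Theorem 2 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta/3$,

$$\|\widehat\theta_t-\theta^\star\|_{V_t}\le\tfrac12\sqrt{\log\det V_t+2\log(3/\delta)}+1\le\beta\quad\text{for all }t.\tag{4}$$

For $A\succeq0$, we have $\min\{1,\operatorname{tr}A\}\le2\log\det(I+A)$. Telescoping yields

$$\sum_t\min\Big\{1,\sum_{e\in a_t}w_e^2\Big\}\le2d\log(1+MT)\le\beta^2.\tag{5}$$

Hence at most $\beta^4$ executed schedules are wide. A narrow schedule satisfies $\Phi(a)\preceq V_t/\beta^2$.

We also use the following results.

- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$.
- **Matrix Chernoff (Tropp, 2012).** If $0\preceq Z_i\preceq I$ are independent $d\times d$ matrices and $\sum_i\mathbb EZ_i\preceq\mu I$, then $\Pr(\|\sum_iZ_i\|\ge x)\le d(\mathrm e\mu/x)^x$ for $x\ge\mu$.
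- **Online gradient descent (Zinkevich, 2003).** Consider $H$ convex losses with gradient norms at most $G$ on a convex set of diameter at most $R$. Step size $R/(G\sqrt H)$ gives average regret at most $RG/\sqrt H$.

## B Lower Bounds

### B.1 A Gaussian Experiment

Set

$$n=d-1,\qquad c_1=10^{-6},\qquad \sigma^2=\frac1{512\log(MT)},\qquad \tau^2=\frac{c_1\sigma^2n}{MT}.$$

Draw $\vartheta\sim N(0,\tau^2I_n)$ and let $\theta^\star=(2^{-1/2},\vartheta)$. Each option has a *seed* $x\in\mathbb R^n$ and context $(2^{-1/2},\psi(x))$, where

$$\psi(x)=\frac{x}{3\sqrt n}\,\mathbf 1\{\|x\|\le2\sqrt n\}.$$

Its loss is $1/2+\psi(x)^\top\vartheta$, observed with independent $N(0,\sigma^2)$ noise. All known costs and reservations are zero. Extend the scheduler arbitrarily to observations outside $[0,1]$.

To obtain admissible environments, replace $\vartheta$ by zero if $\|\vartheta\|>1/4$, and replace each noise value by zero if its magnitude exceeds $1/4$. The noise remains centered, and all bounds in Section 3.1 hold. Since $\tau\sqrt n\le\sigma\le1/8$, Gaussian concentration bounds the probability of any replacement by

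$$\exp\big(-1/(128\sigma^2)\big)+2MT\exp\big(-1/(32\sigma^2)\big)\le(MT)^{-3}.$$

We may therefore work in the Gaussian experiment with failure probability $\delta'=\delta+(MT)^{-3}$. Lower bounds on $\Pr(C_t\ge x)$ transfer back with error $(MT)^{-3}$. A lower bound averaged over the prior then holds for some fixed parameter.

Let $\mathcal H$ be the history, including the displayed seeds and the scheduler's past random choices. In both constructions, the posterior is $N(\mu,\Sigma)$ with $\Sigma\preceq\tau^2I$, and the workload computes $(\mu,\Sigma)$ by the Gaussian update formulas. Each observation adds $\psi\psi^\top/\sigma^2$ to $\Sigma^{-1}$. These additions have total trace at most

$$MT/\sigma^2=c_1n/\tau^2.\tag{6}$$

### B.2 Proof of Theorem 1(a)

Each component has $m$ identical tasks. Native execution has seed $0$, and reuse in component $i$ has a fresh seed $x_i\sim N(0,I_n)$. This is the i.i.d. workload.

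Fix an epoch $t$, and let $\xi=\vartheta-\mu$ be the posterior error at its start. By (6), $\operatorname{tr}\Sigma^{-1}\le(1+c_1)n/\tau^2$. Jensen's inequality and the variance decomposition give

$$\operatorname{tr}\Sigma\ge\frac{n\tau^2}{1+c_1},\qquad \operatorname{tr}\Sigma^{1/2}\ge\frac{n\tau}{\sqrt2},\qquad \mathbb E\|\mu\|^2\le c_1n\tau^2.\tag{7}$$

**Step 1: An indistinguishable aligned workload.** Change the workload only at epoch $t$. Draw a uniform sign $\varsigma$ and independent standard Gaussians $g_i$. Put $\bar g=\nu^{-1/2}\sum_ig_i$ and

$$x_i=g_i+\nu^{-1/2}\big(\varsigma\Sigma^{-1/2}\xi-\bar g\big).$$

Given $(\mathcal H,\varsigma)$, this replaces the normalized sum of the $g_i$ by an independent standard Gaussian. Thus the $x_i$ remain i.i.d. standard Gaussians, independent of $(\mathcal H,\varsigma)$. In particular, $C_t$ has the same law under both workloads. With $\bar x=\nu^{-1/2}\sum_ix_i$, the aligned workload has $\xi=\varsigma\Sigma^{1/2}\bar x$. Under either workload, $\xi$ is symmetric conditionally on the history, the seeds and the scheduler's output.

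**Step 2: A certificate must cover both signs.** Write $\psi_i=\psi(x_i)$. If a fraction $f_i$ of component $i$ uses reuse, the excess cost is

$$\Delta(\vartheta)=m\sum_i\big[f_i(\psi_i^\top\vartheta)_++(1-f_i)(-\psi_i^\top\vartheta)_+\big].$$

Let $A=\nu^{-1}\sum_i|\psi_i^\top\xi|$ and $A_0=\nu^{-1}\sum_i|\psi_i^\top\mu|$. Then $\Delta(\xi)+\Delta(-\xi)=MA$, and a shift by $\mu$ changes $\Delta$ by at most $MA_0$. Hence one of $\Delta(\mu\pm\xi)$ is at least $M(A/2-A_0)$. By symmetry and validity, under either workload,

$$\Pr\big(C_t<M(A/2-A_0)\big)\le2\delta'.\tag{8}$$

**Step 3: The size of $A$.** Let $h=\frac{\tau}{12}\max\{1,\sqrt{n/\nu}\}$.

If $\nu\le n$, use the aligned workload. No seed is truncated, except with probability $n\exp(-n/2)$, and then

$$A\ge\frac{\bar x^\top\Sigma^{1/2}\bar x}{3\sqrt{n\nu}}.$$

Given $\mathcal H$, the numerator has mean at least $n\tau/\sqrt2$ and variance at most $2n\tau^2$. It is at least $n\tau/2$ with probability $1-O(1/n)$, which gives $A\ge h$.

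If $\nu>n$, use the i.i.d. workload. By (7) and Chebyshev's inequality, $\|\xi\|\ge\tau\sqrt n/2$ with probability $1-O(1/n)$. Given $\xi$, the variables $3\sqrt n|\psi_i^\top\xi|/\|\xi\|$ are i.i.d. Their second moment is at most $1$, and their mean is at least $\sqrt{2/\pi}-\exp(-n/4)\ge3/4$. Their average is at least $1/2$ with probability $1-O(1/n)$, which again gives $A\ge h$.

**Step 4: Summation.** For large $d_0$, the chosen workload has $\Pr(A\ge h)\ge0.9$. By (7), $\mathbb EA_0\le\sqrt{c_1}\tau$, so $\Pr(A_0>h/4)\le0.1$. Equation (8) now gives

$$\Pr(C_t\ge Mh/4)\ge0.8-2\delta'\ge1/4.$$

By Step 1, this holds under the i.i.d. workload for every $t$. Thus $\mathbb E\,\mathsf C_T=\Omega(MTh)$, which is the claimed bound. ∎

### B.3 Proof of Theorem 2(a)

Here let $k=\min\{K,n\}$, which changes (2) by at most a constant factor. Set

$$\kappa^2=\min\Big\{\frac12,\frac{\sqrt{k/q}}{100n}\Big\},\qquad N=\Big\lceil\frac{\kappa^2n^2}{k}\Big\rceil,\qquad L=\Big\lfloor\frac TN\Big\rfloor,\qquad p=\frac1{16N\kappa^2}.$$

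Taking $d_0$ large and $q_0$ small makes $\kappa^2n/\log(2k)$ exceed any prescribed constant. It also ensures that $N\le2\kappa^2n^2/k\le T$, $NL\ge T/2$ and $300q\le p\le1/2$.

**Step 1: Occasional aligned blocks.** Use $N$ blocks of $L$ epochs, and give any remaining epochs zero seeds. At the start of a block, draw $\iota=0$ with probability $1-p$, and otherwise draw $\iota$ uniformly from $\{1,\dots,k\}$. Draw independent standard Gaussians $x_0,\dots,x_k$, and replace $x_\iota$ by

$$\sqrt{1-\kappa^2}\,x_\iota-\kappa\Sigma^{-1/2}(\vartheta-\mu).$$

Throughout the block, all $M$ tasks have options with seeds $x_1,\dots,x_k$. The seed $x_0$ is never displayed. Call the block *aligned* if $\iota\ne0$. After the block, append $\iota$ to $\mathcal H$.

By rotation invariance, given $(\mathcal H,\iota)$, the seeds are independent standard Gaussians and

$$\vartheta=\vartheta^\circ-\kappa\Sigma^{1/2}x_\iota,\qquad \vartheta^\circ\sim N\big(\mu,(1-\kappa^2)\Sigma\big),\tag{9}$$

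with $\vartheta^\circ$ independent of the seeds. Thus $W=(\mathcal H,\vartheta^\circ,x_1,\dots,x_k)$ is independent of $(\iota,x_0)$.

The posterior stays Gaussian between blocks. Apart from feedback, an aligned block multiplies the precision by $(1-\kappa^2)^{-1}$, and other blocks leave it unchanged. The number $P$ of aligned blocks has mean $1/(16\kappa^2)$, so $P\le\kappa^{-2}$ with probability at least $15/16$. The product of the multipliers is then at most $4$. By (6), every block then starts with $\operatorname{tr}\Sigma^{-1}\le8n/\tau^2$, and hence $\operatorname{tr}\Sigma^{1/2}\ge n\tau/3$.

**Step 2: The aligned option is better.** Fix a block. Let $\mathcal G$ be the event, determined by $W$, that $\|[x_1\cdots x_k]\|_{\rm op}\le3\sqrt n$ and, for all distinct $i,j\ge1$,

$$\|x_i\|\le2\sqrt n,\quad x_i^\top\Sigma^{1/2}x_i\ge\frac{n\tau}4,\quad |x_j^\top\Sigma^{1/2}x_i|\le\frac{n\tau}{16},\quad |x_i^\top\vartheta^\circ|\le\frac{\kappa n\tau}{32}.$$

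Given $\operatorname{tr}\Sigma^{1/2}\ge n\tau/3$, Gaussian norm and quadratic-form concentration give all conditions but the last with probability $1-n^2\exp(-\Omega(n))$. For the last, $\mathbb E\|\vartheta^\circ\|^2\le n\tau^2$ implies

$$\mathbb E\max_i|x_i^\top\vartheta^\circ|\le\tau\sqrt{2n\log(2k)}.$$

Markov's inequality and the choice of $d_0,q_0$ now give $\Pr(\mathcal G)\ge0.9$. By (9), on $\mathcal G$ and $\iota=i\ge1$, option $i$ beats every other option by at least $h=\kappa\tau\sqrt n/24$.

**Step 3: Feedback does not expose the alignment.** Fix $W\in\mathcal G$, and compare the block with a reference run whose parameter is $\vartheta^\circ$. For every option $j$, both

$$\frac1k\sum_{i=1}^k\big(\kappa\psi(x_j)^\top\Sigma^{1/2}x_i\big)^2\quad\text{and}\quad\mathbb E_{x_0}\big(\kappa\psi(x_j)^\top\Sigma^{1/2}x_0\big)^2$$

are at most $4\kappa^2n\tau^2/k$. By the chain rule, the KL divergence from the reference run to the actual run is at most

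$$\frac{ML}{2\sigma^2}\cdot\frac{4\kappa^2n\tau^2}{k}\le2c_1,$$

whether averaged over $\iota\in\{1,\dots,k\}$ or over $x_0$ with $\iota=0$. By Pinsker's inequality and the triangle inequality, the runs with $\iota=i$ and $\iota=0$ have total variation distance at most $0.002$, on average over $i$.

Let $E_t=\{C_t<Mh/2\}$. In any schedule, at least $k/2$ options each serve at most half the tasks. If $\iota$ is such an option and $\mathcal G\cap E_t$ occurs, then epoch $t$ is a violation. Consequently,

$$\Pr(\text{violation at }t\mid\iota\ne0)\ge\tfrac12\Pr(\mathcal G\cap E_t\mid\iota=0)-0.002\ge\tfrac12\Pr(E_t\mid\iota=0)-0.06.\tag{10}$$

**Step 4: The violation budget.** Let $X\le LP$ count the violations in aligned blocks. Since $P$ is binomial and $pN\ge1/8$, we have $\mathbb EP^2\le9(pN)^2$. Validity and Cauchy–Schwarz give

$$\mathbb EX\le qT+3\sqrt{\delta'}\,pNL\le0.17\,pNL.$$

By (10), the average of $\Pr(E_t\mid\iota=0)$ over $t\le NL$ is at most $1/2$. Since $p\le1/2$, the average of $\Pr(C_t\ge Mh/2)$ is at least $1/4$. Therefore

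$$\mathbb E\,\mathsf C_T=\Omega(MTh)=\Omega\big(\sigma\,\kappa\sqrt n\,\sqrt{nMT}\big).$$

Finally, $\kappa\sqrt n=\Omega(b)$. ∎

## C Proof of Theorem 1(b)

**Step 1: Validity.** For $x\in[0,1]$ and $\lambda\ge0$,

$$x\le\frac{2\gamma}{\gamma+\lambda}+\frac{\lambda x^2}{\gamma}.$$

If $\lambda\le\gamma$, the first term is at least $1$. Otherwise it is at least $\gamma/\lambda$, and the AM–GM inequality applies.

Take $x_e=|\ell_e-\mathrm{clip}(\phi_e^\top\widehat\theta_t)|$. On event (4), every $\lambda\in\mathcal W_t$ satisfies $\sum_e\lambda_ex_e^2\le\beta^2$. Thus $|J_t(a)-\widehat J(a)|\le u_\lambda(a)+\epsilon$ for every $a$. Using each $\lambda^i$ gives $\min J_t\ge\bar L-\epsilon$. Using $\bar\lambda$ then shows that $C_t$ is correct. This step holds in every environment.

**Step 2: Reduction to the best weights.** Define

$$\bar J=\frac1H\sum_i\widehat J(a^i),\qquad U_t=\min_{\lambda\in\mathcal W_t}\frac1H\sum_iu_\lambda(a^i).$$

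The set $\mathcal W_t$ has diameter at most $T\sqrt{KM}$, and the gradients have norm at most $2\sqrt M/\gamma$. The average regret of gradient descent is therefore at most $2/\gamma\le\epsilon$. With the solver guarantee, this gives $\bar J-\bar L\le U_t+2\epsilon$.

Convexity in $\lambda$ gives $u_{\bar\lambda}(a)\le\widehat J(a)-\bar L$ for every $a$. Hence $C_t\ge0$, and its mean over the trial draw is at most

$$2(\bar J-\bar L)+2\epsilon\le2U_t+6\epsilon.\tag{11}$$

It remains to exhibit good weights under Assumption 1. The algorithm need not know them.

**Step 3: Counterfactual counts.** Let $\mathcal F_t$ be the history before epoch $t$. Let $z_{t,i}\sim\mathcal D$ be the context list of component $i$. Write a list as $(\phi_j(z))_{j\le Km}$, padding with unused zeros. Call a pair *counted* if it belongs to an executed narrow schedule. Define

$$p_t(z,j)=\frac1\nu\sum_i\Pr\big((i,j)\text{ is counted at }t\mid\mathcal F_t,\ z_{t,i}=z\big),\qquad N_t(z,j)=\sum_{s<t}p_s(z,j).$$

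With $X_s=\Phi(a_s)\mathbf 1\{a_s\text{ is narrow}\}$, independence from the past gives

$$\bar V_t:=\sum_{s<t}\mathbb E[X_s\mid\mathcal F_s]=\nu\,\mathbb E_{z\sim\mathcal D}\sum_jN_t(z,j)\phi_j(z)\phi_j(z)^\top.\tag{12}$$

We claim that $\bar V_t\preceq25V_t$ for all $t$, with probability at least $1-1/T$. Take a $(1+MT)^{-1/2}$-net $\mathcal U$ of the ball of radius $\beta$, with $\log(T|\mathcal U|)\le\beta^2$. For $u\in\mathcal U$, let $Y_s=\min\{1,u^\top X_su\}$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, Ville's inequality and a union bound give

$$\sum_{s<t}\mathbb E[Y_s\mid\mathcal F_s]\le2\sum_{s<t}Y_s+2\beta^2$$

for all $t$ and $u\in\mathcal U$, with the stated probability.

If $\|u\|_{V_t}\le\beta$, then every narrow schedule at an earlier epoch has $u^\top\Phi(a)u\le1$. The truncation is therefore inactive, also inside the conditional expectations, and $\|u\|_{\bar V_t}\le2\beta$. Now take any $v$ with $\|v\|_{V_t}=\beta/2$. Its nearest net point is within distance $1$ in both matrix norms. Hence $\|v\|_{\bar V_t}\le2\beta+1\le5\beta/2$, proving the claim.

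**Step 4: Feasible weights.** For the current pair $e=(i,j)$, set

$$\lambda_e=\frac1\Lambda\min\Big\{N_t(z_{t,i},j),\ \frac1{Kmw_e^2}\Big\}.$$

Given $\mathcal F_t$, the matrices

$$Z_i=\Lambda\sum_{e\text{ in component }i}\lambda_eV_t^{-1/2}\phi_e\phi_e^\top V_t^{-1/2}$$

are independent and have trace at most $1$. If $\bar V_t\preceq25V_t$, then (12) gives $\sum_i\mathbb E[Z_i\mid\mathcal F_t]\preceq25I$. Matrix Chernoff with $x=\Lambda$ shows that, overall, $\Pr(\lambda\notin\mathcal W_t)\le2/T$.

**Step 5: Summation.** These weights are fixed before the trial draw, and $u_\lambda\le2M$ always. Thus $\mathbb EU_t\le\mathbb E\,u_\lambda(a_t)+4M/T$. Wide schedules contribute at most $2M\beta^4$ in total. For a counted pair,

$$\frac{2\gamma}{\gamma+\lambda_e}\le\frac{2\gamma\Lambda}{1+N_t(z_{t,i},j)}+2\gamma\Lambda Kmw_e^2.$$

By (5), the second terms sum to at most $2\gamma\Lambda Km\beta^2$. For the first terms, $p_t\le1$ and telescoping give

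$$\mathbb E\sum_t\sum_{\text{counted}}\frac1{1+N_t}=\nu\,\mathbb E\int\sum_j\sum_t\frac{p_t(z,j)}{1+N_t(z,j)}\,\mathcal D(\mathrm dz)\le2KM\log(1+T).$$

Combining these estimates with (11),

$$\mathbb E\,\mathsf C_T=O\Big(\gamma\Lambda^2KM(1+d/\nu)+\frac{T\beta^2}{\gamma}+M\beta^4\Big).$$

The choice of $\gamma$ completes the proof. ∎

## D Proof of Theorem 2(b)

### D.1 Tests and Stability

**Lemma D.1 (The true parameter passes).** With probability at least $1-2\delta/3$, we have $\theta^\star\in\Theta_{T+1}$.

*Proof.* Fix $e\in\mathcal E_s$ with $w_e>0$, since the test is trivial otherwise. Expanding $r_j=(V_j+b^2\bar\Phi_j)v_j$ and using $V_{j+1}\succeq V_j$ gives

$$\|r_j\|_{V_j^{-1}}^2\ge\|v_j\|_{V_j}^2+2b^2\|v_j\|_{\bar\Phi_j}^2,\qquad \|r_{j+1}\|_{V_{j+1}^{-1}}\le\|v_j\|_{V_j}.$$

Consequently,

$$\|v_j\|_{V_j}\le w_e,\qquad 2b^2\sum_{j\ge s}\|v_j\|_{\bar\Phi_j}^2\le w_e^2.\tag{13}$$

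Consider an epoch $j$ in which all trials are narrow and $\|\widehat\theta_j-\theta^\star\|_{V_j}\le\beta$. Condition on everything before the trial draw. For either fixed sign, let

$$Y_j=\pm\frac b{w_e}\sum_{f\in a_j}(v_j^\top\phi_f)(y_f-\phi_f^\top\widehat\theta_j),\qquad \alpha(a)=\frac b{w_e}\|v_j\|_{\Phi(a)}.$$

Narrowness gives $\alpha(a)\le b/\beta\le1$ and $\|\theta^\star-\widehat\theta_j\|_{\Phi(a)}\le1$. Hence $\mu(a)=\mathbb E[Y_j\mid a_j=a]$ satisfies $|\mu(a)|\le\alpha(a)$. Hoeffding's lemma and $\exp(x)\le1+x+x^2$ for $x\le9/8$ yield

$$\mathbb E[\exp(Y_j)\mid a_j=a]\le\exp\big(\mu(a)+\alpha(a)^2/8\big)\le1+\mu(a)+2\alpha(a)^2.$$

Averaging over the trial gives

$$\mathbb E\exp(Y_j-\mathbb EY_j)\le\exp\big(2b^2\|v_j\|_{\bar\Phi_j}^2/w_e^2\big).$$

By (13), the exponents on the right sum to at most $1$. Moreover,

$$Y_j-\mathbb EY_j=\pm\frac b{w_e}v_j^\top(o_j-\bar\Phi_j\theta^\star),$$

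and this expression is zero in epochs with a wide trial. Thus $\theta^\star$ fails (3) only if one of the signed partial sums exceeds $\Lambda$. Stop the process when (4) first fails. Ville's inequality bounds the probability of a failure before then by $2\exp(1-\Lambda)$. A union bound over at most $KMT$ pairs, together with (4), finishes the proof. ∎

For the analysis, put $\theta_{T+1}=\theta^\star$.

**Lemma D.2 (Stability).** Fix $1=t_1<\dots<t_{p+1}=T+1$. Outside an event of probability $\delta/(3T)$, if $\theta^\star\in\Theta_{T+1}$, then

$$\sum_{i\le p}\|\theta_{t_{i+1}}-\theta_{t_i}\|_{V_{t_i}}^2\le\beta^2.$$

*Proof.* Denote the summands by $D_i$. Put $\widetilde Q_t=Q_t-Q_t(\theta^\star)$ and $F_i=\widetilde Q_{t_{i+1}}-\widetilde Q_{t_i}$. The sets $\Theta_t$ are convex and nested, so optimality of $\theta_{t_i}$ gives

$$D_i\le\widetilde Q_{t_i}(\theta_{t_{i+1}})-\widetilde Q_{t_i}(\theta_{t_i}).$$

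Telescoping, with $\widetilde Q_{T+1}(\theta^\star)=0$ and $\widetilde Q_1\ge-1$, gives $\sum_iD_i\le1-\sum_iF_i(\theta_{t_{i+1}})$. Therefore

$$\tfrac12\sum_iD_i\le1+\sum_iA_i,\qquad A_i=\max_\theta\Big\{-F_i(\theta)-\tfrac12\|\theta-\theta_{t_i}\|_{V_{t_i}}^2\Big\}.$$

For fixed $\theta$, $F_i(\theta)$ is a sum of terms $x_e^2-2(y_e-\ell_e)x_e$, where $x_e=\phi_e^\top(\theta-\theta^\star)$. By Hoeffding's lemma, $\exp(-F_i(\theta))$ has mean at most $1$, conditionally on the history before $t_i$.

Integrate against $N(\theta_{t_i},V_{t_i}^{-1})$, and write $\Psi_i=V_{t_{i+1}}-V_{t_i}$. The integral equals

$$\exp(A_i)\sqrt{\frac{\det V_{t_i}}{\det(V_{t_i}+2\Psi_i)}}\ \ge\ \exp(A_i)\frac{\det V_{t_i}}{\det V_{t_{i+1}}},$$

where we used $1+2x\le(1+x)^2$. The product over $i$ has expectation at most $1$. Markov's inequality gives $\sum_iA_i\le\log\det V_{T+1}+\log(3T/\delta)$ with the required probability. The definition of $\beta$ finishes the proof. ∎

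### D.2 Decomposing the Estimation Error

**Lemma D.3 (Error decomposition).** With probability at least $1-\delta$, there are vectors $g_s$ such that, for all $s$ and $e\in\mathcal E_s$,

$$|\phi_e^\top(\theta^\star-\theta_s-g_s)|\le Bw_e,\qquad \|g_s\|_2\le\Lambda\beta,\qquad \sum_s\|g_s\|_{\bar\Phi_s}^2\le\frac{\Lambda^3d}{b^2}.$$

On the same event, $\|\theta^\star-\theta_s\|_{V_s}\le\Lambda\beta$ for all $s$.

*Proof.* **Step 1: One increment.** Assume the event of Lemma D.1. Take $t<t'$ and $u=\theta_{t'}-\theta_t$. Starting from $z_t=u$, define backward in time

$$z_j=(V_j+b^2\bar\Phi_j)^{-1}V_jz_{j+1}.$$

Then $\|z_{j+1}\|_{V_{j+1}}^2\ge\|z_j\|_{V_j}^2+2b^2\|z_j\|_{\bar\Phi_j}^2$, so

$$\|z_s\|_{V_s}\le\|u\|_{V_t},\qquad \sum_{s<t}\|z_s\|_{\bar\Phi_s}^2\le\frac{\|u\|_{V_t}^2}{2b^2}.\tag{14}$$

For the test of a pair $e\in\mathcal E_s$ with $s<t$, the two recursions give $r_j^\top z_j=r_{j+1}^\top z_{j+1}$. Hence $\phi_e^\top z_s=r_t^\top u$. Both $\theta_t$ and $\theta_{t'}$ pass the test added after epoch $t-1$. Subtracting gives

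$$|\phi_e^\top(u-z_s)|=|(\phi_e-r_t)^\top u|\le2\Lambda bw_e.\tag{15}$$

**Step 2: Dyadic increments.** The level-$j$ grid consists of the epochs $1,1+2^j,1+2\cdot2^j,\dots$ up to $T$, followed by $T+1$. Apply Lemma D.2 at all levels $j<j_*=\lceil\log_2T\rceil$. The total failure probability is now at most $\delta$.

Let $\pi_j(s)$ be the first level-$j$ point strictly after $s$. Then $\pi_0(s)=s+1$ and $\pi_{j_*}(s)=T+1$. Also, $\pi_{j+1}(s)$ is either $\pi_j(s)$ or its successor in the level-$j$ grid. We have

$$\theta^\star-\theta_s=(\theta_{s+1}-\theta_s)+\sum_{j<j_*}\big(\theta_{\pi_{j+1}(s)}-\theta_{\pi_j(s)}\big).\tag{16}$$

Define $g_s$ by keeping the first term and replacing every other term by its vector $z_s$ from Step 1. There are at most $\Lambda$ terms, so (15) gives the first claim. Each term and each replacement has $V_s$-norm at most $\beta$. This proves the bounds on $\|g_s\|_2$ and $\|\theta^\star-\theta_s\|_{V_s}$.

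At a fixed level, (14) and Lemma D.2 bound the sum over $s$ of the replacements' squared $\bar\Phi_s$-norms by $\beta^2/b^2$. The first terms of (16) obey the same bound, because $\bar\Phi_s\preceq V_s/\beta^2\preceq V_s/b^2$. Cauchy–Schwarz now gives $\sum_s\|g_s\|_{\bar\Phi_s}^2\le\Lambda^2\beta^2/b^2$. ∎

### D.3 Validity and Certificate Size

Since $T\ge d^2$, we have $\epsilon\le\sqrt M$ and $H\le2Mk/\epsilon\le2\sqrt{dMT}$.

**Step 1: Validity.** Work on the event of Lemma D.3. Every trial has excess cost at most $2M+\epsilon$, since the true and substitute losses lie in $[0,1]$. Epochs with a wide trial are therefore never violations.

Consider any other epoch $s$, and omit the index $H+1$ from $u_e$, $n_e$, $G$ and $J^\pm$. The allowances $u_e^i$ are nonincreasing in $i$, so $\max_iL^i\le\min J^-$.

If $b=\sqrt d$, then $B\ge\Lambda\beta$. Every interval $\widehat\ell_e\pm(Bw_e+u_e)$ contains $\ell_e$, and there are no violations.

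Otherwise $b^4=k/q$. The distance from $\ell_e$ to its clipped interval is at most

$$\big(\min\{1,|\phi_e^\top g_s|\}-u_e\big)_+\le\frac{n_e(\phi_e^\top g_s)^2}{2}+\frac{\|g_s\|_G^2}{4M}.$$

To verify this, first suppose that $u_e=1/(1+n_e)$. The left side vanishes when $n_e=0$, and otherwise $x-u\le x^2/(4u)$ gives the first term. If instead $u_e=M\|\phi_e\|_{G^{-1}}^2$, then Cauchy–Schwarz and AM–GM give the second term.

Since $\sum_en_e\phi_e\phi_e^\top=H\bar\Phi_s\preceq G$, these distances sum to at most $E_s=\|g_s\|_G^2$ over any schedule. Consequently,

$$J_s(a_s)-\min J_s\le J^+(a_s)-\max_iL^i+2E_s .$$

A violation thus requires $E_s>4\Lambda^3\epsilon$. Lemma D.3 gives

$$\sum_sE_s\le\frac{H\Lambda^3d}{b^2}+\Lambda^3\le\frac{4\Lambda^3Mkd}{\epsilon b^2}.$$

The number of violations is at most $Mkd/(\epsilon^2b^2)=kT/b^4=qT$.

**Step 2: Certificate size.** By (5), epochs with a wide trial contribute at most $3M\beta^4$. In any other epoch, selecting trial $i$ gives

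$$C_t\le\epsilon+2\sum_{e\in a^i}(Bw_e+u_e^i)+8\Lambda^3\epsilon .$$

Harmonic sums bound $\sum_i\sum_{e\in a^i}u_e^i$ by $KM(1+\log H)$. The determinant argument behind (5) also bounds it by

$$M\sum_i\min\{1,\operatorname{tr}(G_i^{-1}\Phi(a^i))\}\le2Md\log(1+HMdT).$$

Its average over the trials is therefore at most $Mk\Lambda/H\le\Lambda\epsilon$. Finally, (5) and Cauchy–Schwarz bound the sum of $w_e$ over all executed narrow schedules by $\beta\sqrt{MT}$. Hence

$$\mathbb E\,\mathsf C_T=O\big(\Lambda^3\epsilon T+B\beta\sqrt{MT}+M\beta^4\big)=O\big(\Lambda^3b\sqrt{dMT}+\Lambda^2d^2M\big).\qquad∎$$
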